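# Identification and Inference for the Effect on the Treated Under Separable Treatment Timing With One Binary Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** People often start a treatment at different times, for reasons related to outcomes not yet observed, while only a baseline instrumental variable (IV) is available. We study the effect of treatment on the treated (ETT) when the probability of remaining untreated is a known link function of the sum of two unknown terms. One term depends on the IV, time and the observed history. The other depends on the whole treatment-free trajectory, including its future. The IV is binary, is independent of that trajectory, and makes treatment by any given time more likely. Treatment effects are unrestricted. Under positivity and boundedness conditions, and among strictly log-concave links with regular tails, we prove that the model is identified in every design if and only if the link belongs to the odds-rate family. Thus the logit and proportional hazards links give identification, in discrete or continuous time, whereas the probit link can fail with two treatment dates. When there is a baseline treatment date, or no information arrives immediately after baseline, the proportional hazards model is just identified. When the IV already acts at baseline and the parameters are suitably bounded, we prove Lipschitz stability and construct an estimator that is efficient if the nuisance functions are estimated faster than $n^{-1/4}$.

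**Keywords:** Counterfactuals; Dependent censoring; Effect of treatment on the treated; Instrumental variable; Nonignorable dropout; Time-varying treatment.

## 1. Introduction

Many studies in epidemiology and the social sciences concern a treatment that can begin at any point during follow-up. A patient starts therapy, or a worker enters a training program. To evaluate such a treatment one must know how the treated would have fared had they never started.

The main obstacle is that the decision to start may reflect information about the future that the investigator lacks. The same obstacle arises with nonignorable dropout and dependent censoring. In each case a trajectory is observed up to a time that may depend on its unobserved remainder, and its distribution is not identified without further assumptions (Tsiatis, 1975).

For a treatment decided once, Liu, Miao, Sun, Robins and Tchetgen Tchetgen (2020) showed how an instrumental variable (IV) removes this obstacle without restricting treatment effects. They let the propensity score depend on the treatment-free outcome. They proved that the effect of treatment on the treated (ETT) is identified when the IV and that outcome do not interact on the logit scale or, for a continuous IV, on the probit scale. Sun et al. (2018) developed the corresponding theory for missing data, and Park and Tchetgen Tchetgen (2026) studied nonparametric efficient estimation under the logit link.

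For time-varying treatments, Michael et al. (2024) use an IV that is renewed at each decision. Methods based on a single baseline IV typically rely on a structural model for the effect (Robins and Tsiatis, 1991; Robins, 1994), on rank invariance (Beyhum et al., 2022), or on homogeneity of complier effects (Ferman and Tecchio, 2023). Wang, Chan and Gao (2026) study principal effects under a hidden Markov model. For dependent censoring, Tedesco (2026) identifies an unknown Archimedean copula from one excluded covariate. The model closest to ours is that of Scharfstein, Rotnitzky and Robins (1999), in which the dropout hazard is a function of the observed history times a function of the future outcome. They use no IV, so the latter function is fixed by the analyst and varied in a sensitivity analysis.

This literature does not say whether one binary IV can identify the selection function when the treatment effect, the trajectory and the dependence on the observed history are all nonparametric. In this paper, we answer that question for separable models with a known link. We assume that the IV is independent of the entire treatment-free trajectory and hastens treatment, and we impose positivity and boundedness conditions.

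The answer depends on the link. With one treatment date, every link in a broad regular class gives identification. When information accrues between treatment decisions, exactly one family in that class does so in every design. It is the one-parameter family containing the logit and proportional hazards links. Every other regular link, including the probit, fails in a survival study with finitely many dates.

Section 2 gives the notation and assumptions. Section 3 classifies the links and shows, under a mild condition on the design, that the proportional hazards model is just identified. Section 4 treats stability and efficient estimation when the IV acts at baseline. Section 5 discusses limitations. Proofs are in the appendices.

## 2. Preliminary Results

Let $Z\in\{0,1\}$ be a baseline IV with $0<\Pr(Z=1)<1$. Let $T\in[0,\tau]\cup\{\infty\}$ be the time at which treatment starts, and let $A=1(T\le\tau)$. Until Section 4.2, all statements are conditional on baseline covariates, which we suppress.

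Let $X$ be the trajectory of covariates and outcomes that would occur without treatment. It takes values in a standard Borel space $\mathcal X$. Its history $\bar x_t$ at time $t$ is a measurable function of $(t,x)$, also with standard Borel values. We require that $\bar x_0$ be constant and that, for $s\le t$, $\bar x_s$ be a measurable function of $(s,t,\bar x_t)$. A function of $(t,x)$ is *adapted* if it is a measurable function of $(t,\bar x_t)$.

The treatment-free outcome is $Y_0=y_0(X)$. We observe
$$O=(Z,T,\bar X_T,Y),\qquad \bar X_\infty=X,$$
where $Y=Y_0$ if $A=0$. If $A=1$, then $Y$ is unrestricted. For integrable outcomes,
$$\mathrm{ETT}=E(Y-Y_0\mid A=1)=\frac{E(Y)-E(Y_0)}{\Pr(A=1)}.\tag{2.1}$$

Treatment may start on a finite set of dates $\mathcal D\subset[0,\tau]$, between these dates, or both. Let $\omega$ be Lebesgue measure plus counting measure on $\mathcal D$. Put $I=[0,\tau]$ if $0\in\mathcal D$, and $I=(0,\tau]$ otherwise. A *design* is a choice of $\tau$, $\mathcal X$, the history map and $\mathcal D$.

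The counterpart of the extended propensity score of Liu et al. (2020) is
$$S_z(t,x)=\Pr(T>t\mid X=x,Z=z),\qquad S_z(0-,x)=1.$$
Conditions on functions of $x$ are understood to hold outside a null set. We assume:

**(IV.1)** Exclusion: the treatment-free trajectory $X$ does not depend on the value assigned to $Z$.

**(IV.2)** Independence: $X$ is independent of $Z$.

**(IV.3)** Relevance: $S_1(t,x)<S_0(t,x)$ for all $t\in I$.

Assumption (IV.3) orders cumulative probabilities. The hazards in the two arms may cross.

**Condition 1.** Given $X=x$ and $Z=z$, the law of $T$ on $[0,\tau]$ has a density $s_z(t,x)$ with respect to $\omega$, and $S_z(\tau,x)>0$. The ratios $S_0/S_1$ and $s_z/(S_0-S_1)$ are bounded, uniformly in $x$, on each compact subset of $I$.

The last bound excludes periods in which many people start treatment while the IV has had almost no cumulative effect.

## 3. Nonparametric Identification

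Let $G$ be a known link that decreases from $G(-\infty)=1$ to $G(\infty)=0$.

**Condition 2.** For some adapted functions $q_0,q_1$ with values in $[-\infty,\infty)$ and some measurable real function $h$,
$$S_z(t,x)=G\{q_z(t,x)+h(x)\}.\tag{3.1}$$

The IV may interact arbitrarily with time and with the observed history, and $h$ may depend on the entire future. Let $\mathcal M_G$ be the set of laws satisfying (IV.1)–(IV.3) and Conditions 1 and 2. We call $\mathcal M_G$ *identified* if, within it, the law of $O$ determines the law of $(X,T,Z)$.

We call $G$ *regular* if it has the following properties:

- The density $g=-G'$ is continuous and positive, and tends to zero at $\pm\infty$.
- The Mills ratio $m=G/g$ is strictly decreasing. Equivalently, $G$ is strictly log-concave.
- $\limsup_{u\to\infty}u^{-1}\log\{m(u)-m(\infty)\}>-\infty$.

The last property excludes only links whose Mills ratio converges faster than every exponential. The probit and log-log links are regular. So are the odds-rate links (Aranda-Ordaz, 1981; Dabrowska and Doksum, 1988),
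$$G_r(u)=(1+re^u)^{-1/r}\quad(r>0),\qquad G_0(u)=\exp(-e^u),$$
for which $m(u)=r+e^{-u}$. The logit link is $G_1$ and the proportional hazards link is $G_0$.

Our main result says that, among regular links, these alone give identification in every design.

**Proposition 1.** *Let $G$ be a regular link.*

*(a) If $G(u)=G_r(\kappa u+c)$ for some $r\ge0$, $\kappa>0$ and $c\in\mathbb R$, then $\mathcal M_G$ is identified in every design.*

*(b) Otherwise, there are a design with finite $\mathcal X$ and two laws in $\mathcal M_G$ that have the same observed distribution and different values of the ETT. Under both laws, treatment starts only on finitely many dates.*

**Corollary 1.** *In case (a), for integrable outcomes, the ETT and the conditional effects $E(Y-Y_0\mid T,\bar X_T,Z)$ are identified.*

Thus one binary IV identifies the effect among those who start at each time and with each history, with no assumption relating these effects to one another.

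Part (a) is constructive. Let $\nu$ be any probability measure equivalent to the law of $X$ among the never treated. By Condition 1, $X$ has a positive density $f$ with respect to $\nu$. Let $E_t$ denote conditional expectation given $\bar X_t$ under $\nu$, in a version jointly measurable in $t$. Define
$$R_z(t)=fS_z(t),\qquad p_z=R_z(\tau),\qquad a_z(t)=E_t\{fs_z(t)\}.$$
In arm $z$, $p_z$ is the subdensity of $X$ on $\{A=0\}$ and $a_z$ is the subdensity of $(T,\bar X_T)$ on $\{A=1\}$. Both are determined by the observed law.

Take $G=G_r$. Let $\phi(y)=(y^{-r}-1)/r$, with $\phi(y)=-\log y$ if $r=0$, and let $\Lambda_z=e^{q_z}$. Then $\phi(S_z)=e^h\Lambda_z$. Hence $\Lambda_z$ has an adapted density $\lambda_z$ with respect to $\omega$, given by its jumps and its left derivative, and
$$\phi\{R_z(t)\}=\phi(f)+f^{-r}e^h\Lambda_z(t).\tag{3.2}$$
Put $W=\phi(R_1)-\phi(R_0)$ and $\alpha_z=\lambda_z/(\Lambda_1-\Lambda_0)$. It follows that
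$$d\phi(R_z)=\alpha_zW\,d\omega,\qquad E_t(-dR_z/d\omega)=a_z,\qquad R_z(\tau)=p_z.\tag{3.3}$$
Neither $f$ nor $h$ appears in (3.3). Since $\alpha_z$ is adapted, the second equation determines it from the current value of $(R_0,R_1)$. We solve the system backward from $\tau$ and obtain $f=R_z(0-)$.

The proportional hazards link has a further property.

**Proposition 2.** *Suppose that $0\in\mathcal D$, or that any two trajectories have the same history on some initial interval of positive length. For every law satisfying (IV.1)–(IV.3) and Condition 1, separable or not, there is a law in $\mathcal M_{G_0}$ with the same observed distribution. Its distribution of $(X,T,Z)$ is unique.*

In these designs, therefore, separability with link $G_0$ adds no testable restriction. Moreover, no further law of $(X,T,Z)$ satisfying (IV.1)–(IV.3) and Condition 1 can be added to the model without losing identification.

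**Example 1 (one date).** Suppose that treatment can start only at time zero. Then (3.1) is the separable mechanism of Liu et al. (2020) with a binary IV. It is identified for every regular link.

**Example 2 (discrete survival).** Let $Y_0=X\in\{1,\dots,J+1\}$ be a failure time, where $J+1$ denotes survival throughout follow-up. Let $\tau=J-1$, $\mathcal D=\{0,\dots,J-1\}$ and $\bar x_t=\min(x,\lfloor t\rfloor+1)$. Treatment starts only on dates before failure, so that $q_z(t,x)=q_{zj}$ when $\bar x_t=j$.

For every link, the model has $4J$ free parameters and the law of $(T,\bar X_T)$ given $Z$ has $4J$ degrees of freedom. Nevertheless, the logit model is identified for every $J$, while the probit model is not identified when $J=2$.

**Example 3 (dependent censoring).** Let $X>0$ be a failure time, with all values above $\tau$ merged into one. Let $\bar x_t=x1(x\le t)$ and $\mathcal D=\emptyset$. Let $T$ be the censoring time, with hazard
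$$\lambda_Z(t)\exp\{h(X)\}1(t<X).$$
Suppose that the unknown functions $\lambda_0,\lambda_1,h$ are bounded and that $\int_0^t(\lambda_1-\lambda_0)\,ds>0$ for $0<t\le\tau$. Under (IV.1)–(IV.2), the survival curve on $[0,\tau]$ is identified.

**Example 4 (nonignorable dropout).** Let $X$ be any longitudinal process, let $\mathcal D=\emptyset$, and let dropout have hazard $\lambda_Z(t,\bar X_t)\exp\{h(X)\}$. Suppose that $\lambda_z$ and $h$ are bounded and that $\int_0^t(\lambda_1-\lambda_0)\,ds$ is bounded away from zero, uniformly in $x$, on compact subsets of $(0,\tau]$. Under (IV.1)–(IV.2), the law of $X$ is identified, and so is $h$ up to an additive constant. The data thus determine the selection function that Scharfstein, Rotnitzky and Robins (1999) treat as a sensitivity parameter.

## 4. Estimation

The backward solution might amplify sampling error. We show that the amplification is bounded when the IV already acts at baseline. Throughout this section $G=G_r$ with $r$ known, $0\in\mathcal D$, $\nu$ is fixed and $y_0$ is bounded.

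Let $\mathcal R$ be a known adapted set of pairs $(t,x)$ at which treatment can start, containing all pairs with $t=0$. Write $\theta=(f,h,\lambda_0,\lambda_1)$, with the normalization $\lambda_1(0)-\lambda_0(0)=1$. Let $\Theta_M$ be the set of parameters such that:

- $f$, $e^h$ and $\Lambda_1-\Lambda_0$ take values in $[1/M,M]$;
- $\lambda_z$ takes values in $[1/M,M]$ on $\mathcal R$ and vanishes elsewhere.

Write $F(\theta)=(p_0,p_1,a_0,a_1)$. The norm $\|\cdot\|_p$ is the sum of the $L^p(\nu)$ or $L^p(\omega\otimes\nu)$ norms of the components.

### 4.1. Stability

**Proposition 3.** *There is a constant $K$, depending only on $M$, $r$, $\tau$ and the number of dates, such that for all $\theta,\tilde\theta\in\Theta_M$ and $1\le p\le\infty$,*
$$\|\theta-\tilde\theta\|_p\le K\|F(\theta)-F(\tilde\theta)\|_p.$$

A fit within $\Theta_M$ therefore recovers the counterfactual density and the selection function at the rate at which it fits the observed law.

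### 4.2. Efficient estimator

Let $\mu(\theta)=\int y_0f\,d\nu$. A *direction* is a vector $u=(\dot f,\dot h,\dot\lambda_0,\dot\lambda_1)$ such that $\int\dot f\,d\nu=0$, the $\dot\lambda_z$ are adapted and vanish outside $\mathcal R$, and $\dot\lambda_0(0)=\dot\lambda_1(0)$. Appendix C shows that there is a unique bounded function $\gamma_\theta$ of $(Z,T,\bar X_T)$ solving the linear equations
$$E_\theta(\gamma_\theta\mid Z)=0,\qquad \sum_{z=0}^1\frac{d}{d\epsilon}E_{\theta+\epsilon u}(\gamma_\theta\mid Z=z)\Big|_{\epsilon=0}=\int y_0\dot f\,d\nu\tag{4.1}$$
for all bounded directions $u$.

We now restore the baseline covariates $C$. Suppose that $\theta(c)\in\Theta_M$ and $\pi(z\mid c)=\Pr(Z=z\mid C=c)\ge1/M$ for all $z,c$. Split an independent and identically distributed sample of size $n$ into two halves. For each observation, use estimators $\hat\theta(\cdot)\in\Theta_M$ and $\hat\pi\ge1/M$ fitted on the other half. With $\mathbb P_n$ the empirical measure, define
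$$\widehat{\mathrm{ETT}}=\frac1{\mathbb P_nA}\,\mathbb P_n\left[Y-\mu\{\hat\theta(C)\}-\frac{\gamma_{\hat\theta(C)}(Z,T,\bar X_T)}{\hat\pi(Z\mid C)}\right].$$
Let $\epsilon_n$ and $\delta_n$ be the root mean squares, over the law of $C$, of $\|F\{\hat\theta(C)\}-F\{\theta(C)\}\|_2$ and $\hat\pi(1\mid C)-\pi(1\mid C)$.

**Proposition 4.** *Under the assumptions of this section, suppose that $E(Y^2)<\infty$ and that, for both halves, $\epsilon_n=o_p(n^{-1/4})$, $\delta_n=o_p(1)$ and $\epsilon_n\delta_n=o_p(n^{-1/2})$. Then $\widehat{\mathrm{ETT}}$ is asymptotically linear with influence function*
$$\frac1{\Pr(A=1)}\left[Y-\mu\{\theta(C)\}-\frac{\gamma_{\theta(C)}(Z,T,\bar X_T)}{\pi(Z\mid C)}-A\cdot\mathrm{ETT}\right].\tag{4.2}$$
*This is the efficient influence function in the model consisting of all such laws for some finite $M$.*

## 5. Discussion

With one treatment date, identification offers no reason to prefer one regular link to another. With time-varying initiation, only the odds-rate family guarantees identification in all designs. Proposition 1(b) exhibits failures for each other regular link, although it does not say that such a link fails at every law. We do not know whether the tail condition on the Mills ratio can be removed.

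The assumptions require subject-matter support. The IV must be independent of the treatment-free covariates as well as the outcome, and $h$ must not change with time. The index $r$ must be specified, and in the designs of Proposition 2 the data can never reject $r=0$ in favor of another value.

Our estimation theory is narrower than our identification theory. It does not cover an IV whose effect builds up continuously from zero, as in Examples 3 and 4. It also assumes nuisance estimators with the stated rates, and we have not studied finite-sample performance.

## References

Aranda-Ordaz, F. J. (1981). On two families of transformations to additivity for binary response data. *Biometrika* **68**, 357–363.

Beyhum, J., Centorrino, S., Florens, J.-P. and Van Keilegom, I. (2022). Instrumental variable estimation of dynamic treatment effects on a duration outcome. arXiv:2201.10826.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21**, C1–C68.

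Dabrowska, D. M. and Doksum, K. A. (1988). Estimation and testing in a two-sample generalized odds-rate model. *J. Amer. Statist. Assoc.* **83**, 744–749.

Ferman, B. and Tecchio, O. (2023). Dynamic LATEs with a static instrument. arXiv:2305.18114.

Liu, L., Miao, W., Sun, B., Robins, J. and Tchetgen Tchetgen, E. (2020). Identification and inference for marginal average treatment effect on the treated with an instrumental variable. *Statist. Sinica* **30**, 1517–1541. arXiv:1506.08149.

Michael, H., Cui, Y., Lorch, S. A. and Tchetgen Tchetgen, E. J. (2024). Instrumental variable estimation of marginal structural mean models for time-varying treatment. *J. Amer. Statist. Assoc.* **119**, 1240–1251.

Park, C. and Tchetgen Tchetgen, E. (2026). Nonparametric inference with an instrument under a separable binary treatment choice model. Preprint.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* **23**, 2379–2412.

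Robins, J. M. and Tsiatis, A. A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. *Comm. Statist. Theory Methods* **20**, 2609–2631.

Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. *J. Amer. Statist. Assoc.* **94**, 1096–1120.

Sun, B., Liu, L., Miao, W., Wirth, K., Robins, J. and Tchetgen Tchetgen, E. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statist. Sinica* **28**, 1965–1983.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* **72**, 20–22.

van der Vaart, A. (1991). On differentiable functionals. *Ann. Statist.* **19**, 178–204.

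Wang, R., Chan, K. C. G. and Gao, F. (2026). Principal treatment effects with time-varying nonadherence: instrumented hidden Markov models for survival outcomes. arXiv:2612.00904.

## Appendix A. Proofs of propositions

The letters $K$ and $K'$ denote finite constants whose values may change. We write $\ell=\log(R_0/R_1)$.

### Proof of Proposition 1(a)

Absorbing $\kappa$ and $c$ into $q_z$ and $h$, we may take $G=G_r$. Since $|\phi'(y)|=y^{-1-r}$ is decreasing,
$$e^h\lambda_z\le s_zS_1^{-1-r},\qquad e^h(\Lambda_1-\Lambda_0)\ge(S_0-S_1)S_0^{-1-r}.$$
By Condition 1, both $\alpha_z$ and $\ell$ are therefore bounded on compact subsets of $I$.

Take two laws with the same observed distribution, use the same $\nu$ for both, and mark the second by tildes. They satisfy (3.3) with the same $p_z$ and $a_z$, so $R(\tau)=\tilde R(\tau)$. We propagate this equality backward.

*Across a date.* Suppose that $b\in\mathcal D$ and $R(b)=\tilde R(b)$. We have
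$$\phi\{R_z(b-)\}=\phi\{R_z(b)\}-\alpha_z(b)W(b),\qquad W(b)>0.\tag{A.1}$$
Hence $R_z(b-)-\tilde R_z(b-)$ has the sign of $\alpha_z(b)-\tilde\alpha_z(b)$, which is a function of $\bar x_b$. Its conditional expectation given $\bar X_b$ is $a_z(b)-\tilde a_z(b)=0$. It therefore vanishes almost everywhere.

*Between dates.* Suppose that $0<b'<b$, that $(b',b)$ contains no date, and that $R(b-)=\tilde R(b-)$. Put
$$w_0(\ell)=\frac{e^{r\ell}-1}{r\ell},\qquad w_1(\ell)=\frac{1-e^{-r\ell}}{r\ell},$$
with $w_z=1$ if $r\ell=0$. These functions are smooth and positive. On $(b',b)$, (3.3) gives
$$\frac{d\log R_z}{dt}=-\alpha_z\ell w_z(\ell),\qquad \frac{d\log\ell}{dt}=\alpha_1w_1(\ell)-\alpha_0w_0(\ell),\tag{A.2}$$
$$a_z=\alpha_zE_t\{R_z\ell w_z(\ell)\}.\tag{A.3}$$

Let $V=(\log R_0,\log R_1,\log\ell)$ and $\Delta(t)=\operatorname{ess\,sup}_x|\alpha(t,x)-\tilde\alpha(t,x)|$. As $\ell$ and $\alpha$ are bounded, the right sides of (A.2) are Lipschitz in $(V,\alpha)$. Gronwall's inequality gives, for almost every $x$,
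$$|V(t,x)-\tilde V(t,x)|\le K\int_t^b\Delta(s)\,ds.\tag{A.4}$$

The logarithm of $R_z\ell w_z(\ell)$ is also Lipschitz in $V$. The conditional expectations in (A.3) under the two laws are positive and finite, so their logarithms differ by at most $K\int_t^b\Delta$. Because $a_z=\tilde a_z$ and $\alpha_z,\tilde\alpha_z$ are bounded, we get $\Delta(t)\le K\int_t^b\Delta$ for almost every $t$. Thus $\Delta=0$ almost everywhere, and $R=\tilde R$ on $[b',b)$.

Alternating the two steps gives $R=\tilde R$ on $(0,\tau]$, and at zero by right continuity. If $0\in\mathcal D$, apply the first step once more. We conclude that $f=R_z(0-)=\tilde f$ and $S_z=\tilde S_z$. ∎

### Proof of Proposition 1(b)

We use the design of Example 2 and call the values of $X$ types. We construct a deformation that preserves the observed law while lowering the mass of type 1 and raising the mass of every other type.

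*Step 1: a criterion for nonidentification.* Let type $j$ have mass $f_j>0$, not yet normalized, and selection value $h_j$. Require $q_{0j}<q_{1j}$ and $q_{z1}<\dots<q_{zJ}$, and set $q_{z,J+1}=q_{zJ}$. After normalization, these values define a law in $\mathcal M_G$. Its observed distribution is determined by
$$p_{zj}=f_jG(q_{zj}+h_j)\quad(1\le j\le J+1),\qquad N_{zj}=\sum_{i>j}f_iG(q_{zj}+h_i)\quad(1\le j<J).$$
Indeed, the probability of starting on date $j-1$ in arm $z$ is $N_{z,j-1}-p_{zj}-N_{zj}$, where $N_{z0}=1$ and $N_{zJ}=p_{z,J+1}$. Among the treated, we use one fixed conditional law for $Y$ given $(Z,T,\bar X_T)$.

Increase $q_{0J}$ by $\epsilon$, holding $q_{1J}$ and all the displayed $p_{zj}$ and $N_{zj}$ fixed. The Jacobian of $(\log p_{0j},\log p_{1j})$ in $(\log f_j,h_j)$ has rows $(1,-1/m(q_{zj}+h_j))$ and is nonsingular. Also $\partial N_{zj}/\partial q_{zj}<0$. Working backward in $j$, the implicit function theorem determines all other parameters as continuously differentiable functions of $\epsilon$ near zero.

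Use dots for derivatives at zero, and define
$$\xi_j=\dot f_j/f_j,\qquad L_j(q)=\xi_jm(q+h_j)-\dot h_j,\qquad B_j(q)=\frac{\sum_{i>j}f_ig(q+h_i)L_i(q)}{\sum_{i>j}f_ig(q+h_i)}.$$
Differentiating the fixed quantities gives
$$\dot q_{zj}=L_j(q_{zj})\quad(j\le J+1),\qquad \dot q_{zj}=B_j(q_{zj})\quad(j<J).\tag{A.5}$$
Let $d_j=\dot q_{0j}-\dot q_{1j}$. Then $d_J=d_{J+1}=1$, and
$$d_j=\xi_j\{m(q_{0j}+h_j)-m(q_{1j}+h_j)\},$$
so $\xi_j$ has the sign of $d_j$.

It suffices to arrange that
$$d_1<0,\qquad d_j>0\quad(j\ge2).\tag{A.6}$$
For then, at a small fixed $\epsilon>0$, $f_1$ has decreased and every other mass has increased. Multiplying $f_1(0)$ by a constant multiplies $f_1(\epsilon)$ by that constant and changes no other parameter. Choose the constant so that the total masses at $0$ and $\epsilon$ agree, and divide by this total. The two resulting laws have the same observed distribution and different values of $E(X)$. By (2.1), their ETTs differ.

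*Step 2: consequences of the assumptions on the link.* For $\delta>0$ put
$$\nabla(u)=m(u)-m(u+\delta)>0,\qquad \rho(u)=\nabla(u-\delta)/\nabla(u).$$
Suppose that $\rho$ is constant for every $\delta$. On each lattice $2^{-k}\mathbb Z$, the decrements of $m$ are then geometric and summable to the right. Hence $m(u)=m(\infty)+ce^{-\kappa u}$ on that lattice, with $c,\kappa>0$. These constants are determined by $m(0)$ and $m(1)$, so by continuity the formula holds on $\mathbb R$. Integrating $(\log G)'=-1/m$ from $-\infty$ gives $G(u)=G_r\{\kappa u-\log(c\kappa)\}$ with $r=\kappa m(\infty)$, which we have excluded. We can therefore fix $\delta,u_-,u_+$ such that
$$0<\rho_-:=\rho(u_-)<\rho_+:=\rho(u_+).$$

Let $c_k=\nabla(k\delta)$, so that $c_k\to0$. By the tail condition, $K^kc_k$ is unbounded for some $K>1$. Otherwise $m(k\delta)-m(\infty)=\sum_{i\ge k}c_i$ would decay faster than every exponential. At each index $k$ where $K^kc_k$ reaches a new maximum, $c_{k-i}/c_k\le K^i$ for $0\le i\le k$. A diagonal argument gives a sequence of such indices along which
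$$c_{k-i}/c_k\to\zeta_i\in[0,\infty)\quad\text{for every }i\ge0.\tag{A.7}$$
All limits in $k$ below are taken along this sequence.

Put $H=G-m(\infty)g$. For a positive integer $v$, let
$$b_\eta(y)=\frac{H(y)+\eta H(y+v\delta)}{g(y)+g(y+v\delta)},\qquad y^{(0)}=-v\delta,\qquad y^{(1)}=-v\delta/2.$$
As $v\to\infty$, $b_0(y^{(0)})\to1/g(0)$ and $b_0(y^{(1)})\to\infty$. Fix $v$ and $\eta_0>0$ such that
$$b_\eta(y^{(0)})<b_\eta(y^{(1)})\quad\text{for }0\le\eta\le\eta_0.\tag{A.8}$$

*Step 3: choice of parameters.* There are two cases.

- If $\zeta_i/\rho_-^i$ is unbounded, set $u=u_-$ and $\sigma=1$. Choose $J\ge v+2$ with $\rho_-^{J-2}<\eta_0\zeta_{J-2-v}$.
- Otherwise $\zeta_i/\rho_+^i\to0$. Set $u=u_+$ and $\sigma=-1$. Choose $J\ge3$ with $\zeta_{J-2+v}<\eta_0\rho_+^{J-2}$.

For $w>1$ and large $k$, take
$$q_{zj}=(j+z)\delta\quad(2\le j\le J),\qquad f_j=w^{J-j},\quad h_j=u-j\delta\quad(3\le j\le J),$$
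$$f_2=f_{J+1}=1,\qquad h_{J+1}=(k-J)\delta,\qquad h_2=h_{J+1}+\sigma v\delta.$$
Then $\xi_{J+1}=1/c_k$. For $2\le j\le J$, the value $L_{J+1}(j\delta)=\sum_{i=0}^{J-j}c_{k-i}/c_k$ stays bounded as $k\to\infty$, while $g(j\delta+h_{J+1})\to0$. So type $J+1$ drops out of $B_j(q_{zj})$ in the limit, for $2\le j<J$.

By backward induction in (A.5), the quantities $\dot q_{zj}$ for $2\le j\le J$, and $\xi_j,\dot h_j$ for $3\le j\le J$, have finite limits as $k\to\infty$. In the limiting recursion, let $w\to\infty$. Type $j+1$ then receives all the weight in $B_j$. Since
$$L_{j+1}(j\delta)-L_{j+1}\{(j+1)\delta\}=\xi_{j+1}\nabla(u-\delta)=\rho(u)d_{j+1},$$
a second backward induction gives
$$\lim_{w\to\infty}\lim_{k\to\infty}d_j=\rho(u)^{J-j}>0\qquad(2\le j\le J).\tag{A.9}$$
Moreover,
$$\frac{\xi_{J+1}}{\xi_2}=\frac{c_{k-(J-2-\sigma v)}}{c_k\,d_2}.\tag{A.10}$$

Of the types $2$ and $J+1$, call the one with smaller $h$ low and the other high. By (A.7), (A.9), (A.10) and the choice of $J$, we can fix $w$ so large that, as $k\to\infty$, the limits of $d_2,\dots,d_J$ are positive and
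$$\xi_{\rm high}/\xi_{\rm low}\to\eta\in[0,\eta_0).$$
Since $\xi_{J+1}\to\infty$, we have $\xi_{\rm low}\to\infty$ in both cases.

*Step 4: the sign at the first date.* Set $h_1=0$ and $q_{z1}=y^{(z)}-h_{\rm low}$. Then $q_{01}<q_{11}$, and $q_{z1}\to-\infty$, so the ordering constraints hold for large $k$.

Consider $B_1(q_{z1})$. For $3\le i\le J$, the term in the denominator tends to zero. The term in the numerator is $f_i\{\xi_iG(q_{z1}+h_i)-\dot h_ig(q_{z1}+h_i)\}$, which is bounded. For $i\in\{2,J+1\}$,
$$L_i(q)=\xi_i\{m(q+h_i)-m(q_{1i}+h_i)\}+\dot q_{1i},$$
where $\dot q_{1i}$ is bounded and $m(q_{1i}+h_i)\to m(\infty)$. Consequently,
$$B_1(q_{z1})/\xi_{\rm low}\to b_\eta(y^{(z)}).$$
By (A.8), $d_1<0$ for large $k$. This proves (A.6). ∎

### Proof of Proposition 2

Uniqueness follows from Proposition 1(a). For existence, define from the given law
$$Q_z(t)=E_t\{fS_z(t)\}=E_t\Big\{p_z+\int_{(t,\tau]}a_z\,d\omega\Big\}.$$
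By (IV.3) and Condition 1, $\log(p_0/p_1)$ is positive and bounded, $Q_0>Q_1$ on $I$, and $\chi_z=a_z/(Q_0-Q_1)$ is bounded on compact subsets of $I$. Between dates, the derivative of $\log(S_0-S_1)$ is bounded on such sets. Hence $S_0(b-)>S_1(b-)$ at each date $b>0$, and
$$Q_0(b)+a_0(b)>Q_1(b)+a_1(b).\tag{A.11}$$

We now construct a new solution $(R,\alpha)$ of (3.3) with $r=0$, backward from $R_z(\tau)=p_z$. At each stage $\ell$ is positive and bounded. Wherever the solution has been constructed, (3.3) implies $E_tR_z(t)=Q_z(t)$. We use the inequalities
$$R_1\ell\le R_0-R_1\le R_0\ell=e^\ell R_1\ell.\tag{A.12}$$

*Across a date $b$.* Define $\alpha_z(b)\ge0$, a function of $\bar x_b$, by
$$E_b\big[R_z(b)\{e^{\alpha_z(b)\ell(b)}-1\}\big]=a_z(b).$$
The left side increases continuously from zero to infinity and is at least $\alpha_z(b)E_b(R_z\ell)$. Thus the root exists and is unique. It is bounded, by (A.12) and the bound on $\chi_z$.

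Put $R_z(b-)=R_z(b)e^{\alpha_z(b)\ell(b)}$. Then
$$\ell(b-)=\{1+\alpha_0(b)-\alpha_1(b)\}\ell(b).$$
The factor in braces is a function of $\bar x_b$, so it has the sign of $E_b\{R_0(b-)-R_1(b-)\}$. By (A.11) it is positive if $b>0$. It is zero if $b=0$, because both $R_z(0-)$ integrate to one.

*Between dates.* Let $[b',b]\subset I$ have no date in its interior. Let $K$ bound $\chi_z$ there, and put $L=e^{K\tau}\|\ell(b-)\|_\infty$. For adapted $\alpha$ with $0\le\alpha_0\le K$ and $0\le\alpha_1\le Ke^L$, define
$$\ell(t)=\ell(b-)\exp\int_t^b(\alpha_0-\alpha_1)\,ds,\qquad R_z(t)=R_z(b-)\exp\int_t^b\alpha_z\ell\,ds.$$
Then $\ell=\log(R_0/R_1)$ and $0<\ell\le L$. Set
$$(\Gamma\alpha)_z=\chi_z\,\frac{E_t(R_0-R_1)}{E_t(R_z\ell)}.$$
By (A.12), $\Gamma\alpha$ obeys the same bounds as $\alpha$.

The logarithms of $R_0-R_1$ and $R_z\ell$ are Lipschitz in $(\log R_0,\log R_1,\log\ell)$. The argument for (A.4) therefore gives
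$$\|(\Gamma\alpha-\Gamma\tilde\alpha)(t)\|_\infty\le K'\int_t^b\|(\alpha-\tilde\alpha)(s)\|_\infty\,ds.$$
So $\Gamma$ is a contraction in the essential supremum norm with weight $e^{-2K'(b-t)}$, and it has a fixed point.

At the fixed point, let $U=E_t(R_0-R_1)-(Q_0-Q_1)$. Then $E_t(-dR_z/dt)=a_z+\chi_zU$. Integration and iterated expectations give
$$U(t)=E_t\int_t^b(\chi_0-\chi_1)U\,ds.$$
Gronwall's inequality in $L^1(\nu)$ yields $U=0$. Thus (3.3) holds between $b'$ and $b$.

*Completion.* If $0\in\mathcal D$, finitely many steps give a density $f^*=R_0(0-)=R_1(0-)$. Otherwise, use countably many intervals shrinking to zero. By monotone convergence, the limits $R_0(0)\ge R_1(0)$ both integrate to one, so they coincide. Call their common value $f^*$.

For $s\le t$ in $I$, the ratio $\ell(t,x)/\ell(s,x)$ is determined by $\alpha$ on $(s,t]$. It is therefore a function of $(s,t,\bar x_t)$. If $0\in\mathcal D$, put $e^{h(x)}=\ell(0,x)$. Otherwise, fix $x^*$ outside the exceptional null set and put
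$$e^{h(x)}=\lim_{s\downarrow0}\ell(s,x)/\ell(s,x^*).$$
This ratio is constant for small $s$, because $x$ and $x^*$ share an initial history. In either case $e^{-h}\ell$ is adapted, and
$$\frac{R_z(t)}{f^*}=\exp\Big\{-e^h\int_{[0,t]}\alpha_z\,e^{-h}\ell\,d\omega\Big\}.$$

Take $f^*$ as the density of $X$, independently of $Z$, and $R_z/f^*$ as the conditional survival function of $T$. Condition 2 holds with $G_0$. Assumption (IV.3) and Condition 1 follow from $\ell>0$, (A.12) and the bounds on $\alpha$ and $\ell$. By (3.3), this law reproduces $p_z$ and $a_z$. Finally, give $Y$ its original conditional law given $(Z,T,\bar X_T)$. ∎

### Proof of Proposition 3

On $\Theta_M$, the functions $R_z$ and $W=f^{-r}e^h(\Lambda_1-\Lambda_0)$ are bounded above and away from zero, and $\alpha_z$ is bounded. Write $|\cdot|_p$ for the $L^p(\nu)$ norm, and let $\Delta(t)=|R(t)-\tilde R(t)|_p$.

Between dates, $dR_z/dt=-\alpha_zWR_z^{1+r}$ and $\alpha_z=a_z/E_t(WR_z^{1+r})$. Since $E_t$ is a contraction on $L^p(\nu)$,
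$$|\alpha(t)-\tilde\alpha(t)|_p\le K\{|a(t)-\tilde a(t)|_p+\Delta(t)\}.\tag{A.13}$$
A bound of the same form holds for $|d(R-\tilde R)/dt|_p$.

At a date $t$, (A.1) and the mean value theorem give
$$R_z(t-)-\tilde R_z(t-)=w\big\{(\alpha_z-\tilde\alpha_z)W+O(|R(t)-\tilde R(t)|)\big\},$$
where $w$ is bounded above and away from zero. The conditional expectation of the left side is $a_z-\tilde a_z+E_t\{R_z(t)-\tilde R_z(t)\}$. Solving for the adapted function $\alpha_z-\tilde\alpha_z$ gives (A.13) again, and then a bound of the same form for $\Delta(t-)$.

Apply Gronwall's inequality on each of the finitely many intervals. It bounds $\sup_t\Delta(t)$, $\Delta(0-)$ and $\|\alpha-\tilde\alpha\|_p$ by $K\|F(\theta)-F(\tilde\theta)\|_p$. The result follows from
$$f=R_z(0-),\qquad e^h=f^rW(0),\qquad \lambda_z(t)=\alpha_z(t)W(t)/W(0).\tag{A.14}$$
∎

## Appendix B. Proofs for examples in Section 3

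**Proof of Example 1.** Let $\beta=q_1-q_0>0$ and $u(x)=q_0+h(x)$. Then
$$\log\{p_0(x)/p_1(x)\}=\int_{u(x)}^{u(x)+\beta}\frac{dy}{m(y)}.$$
The right side increases strictly in both $u(x)$ and $\beta$. For a fixed observed law, $\beta$ therefore determines $u$ and $f=p_0/G(u)$, and a larger $\beta$ gives a strictly smaller $f$ everywhere. Since $f$ integrates to one, $\beta$ is unique. This use of normalization is the argument of Liu et al. (2020). ∎

**Proof of Example 2.** The logit claim is Proposition 1(a). For the probit link, apply Step 1 of the proof of Proposition 1(b) with $J=2$ and
$$q_{z2}=z,\quad q_{z1}=z-2,\quad h_2=0,\quad f_2=1,\quad h_3=U,\quad f_3=1/g(U-3/2).$$
For $j=2,3$,
$$L_j(q)=\frac{m(q+h_j)-m(1+h_j)}{m(h_j)-m(1+h_j)}.$$
Since $m'(u)\sim-u^{-2}$, we have $L_3(q)\to1-q$ as $U\to\infty$. The weight $f_3g(q+U)$ tends to infinity at $q=-2$ and to zero at $q=-1$. Hence $d_1\to3-L_2(-1)$. The values $m(-1)\approx3.477$, $m(0)\approx1.253$ and $m(1)\approx0.656$ give $L_2(-1)>4$. So (A.6) holds for large $U$. ∎

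**Proof of Examples 3 and 4.** In both examples $S_z=\exp(-e^h\Lambda_z)$ with $\Lambda_z$ adapted, (IV.3) holds, and $S_1$ is bounded away from zero. Also
$$s_z\le e^h\lambda_z,\qquad S_0-S_1\ge S_1e^h(\Lambda_1-\Lambda_0).$$
On compact subsets of $(0,\tau]$, $\Lambda_1-\Lambda_0$ is bounded away from zero wherever $s_z>0$. This gives Condition 1, and Proposition 1(a) applies.

For the claim about $h$ in Example 4, suppose that $e^h\lambda_z=e^{\tilde h}\tilde\lambda_z$. Then $h-\tilde h=\log\{\tilde\Lambda_1(t)/\Lambda_1(t)\}$ is a function of $\bar x_t$ for every $t>0$. It is constant provided that $\bigcap_{t>0}\sigma(\bar X_t)$ is trivial up to null sets. That claim must therefore be narrowed to designs with this property, which include those in which any two trajectories share an initial history. In other designs, $h$ is identified up to a function known immediately after baseline. Identification of the law of $X$ needs no such restriction. ∎

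## Appendix C. Efficiency

The argument follows the score operator approach of van der Vaart (1991) and the cross-fitting argument of Chernozhukov et al. (2018). The step specific to our model is the invertibility of the derivative of $F$.

Let $\mathcal U_p$ be the space of directions with finite norm $\|\cdot\|_p$. Let $\mathcal V_p$ be the space of vectors $(\dot p_0,\dot p_1,\dot a_0,\dot a_1)$ with finite norm such that each $\dot a_z$ is adapted and vanishes outside $\mathcal R$, and each arm has total mass zero. For $p<\infty$, bounded elements are dense in both spaces.

The functions $fS_z$ and $fs_z$ are smooth in $(f,h,\lambda_z(t),\Lambda_z(t))$, and $\sup_t|\Lambda_z-\tilde\Lambda_z|\le\int|\lambda_z-\tilde\lambda_z|\,d\omega$. Pointwise differentiation thus defines a bounded linear map $\dot F_\theta:\mathcal U_p\to\mathcal V_p$. Taylor's theorem and the Cauchy–Schwarz inequality give, uniformly on $\Theta_M$,
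$$\|F(\tilde\theta)-F(\theta)-\dot F_\theta(\tilde\theta-\theta)\|_1\le K\|\tilde\theta-\theta\|_2^2,\tag{C.1}$$
$$\|(\dot F_{\tilde\theta}-\dot F_\theta)u\|_1\le K\|\tilde\theta-\theta\|_2\|u\|_2.\tag{C.2}$$

**Lemma 1.** *For $p\in\{1,2,\infty\}$, the map $\dot F_\theta:\mathcal U_p\to\mathcal V_p$ is bijective, and its inverse is bounded uniformly on $\Theta_M$.*

*Proof.* For bounded $u$ and small $\epsilon$, $\theta+\epsilon u\in\Theta_{2M}$. Proposition 3 gives $\|u\|_p\le K\|\dot F_\theta u\|_p$, and this extends to $\mathcal U_p$ by density. The range is therefore closed. It remains to reach each bounded $(\dot p,\dot a)\in\mathcal V_\infty$.

Linearize (3.3), writing $e_z$ for the variation of $\phi(R_z)$:
$$de_z=\{\dot\alpha_zW+\alpha_z(e_1-e_0)\}\,d\omega,\tag{C.3}$$
$$\dot R_z=-R_z^{1+r}e_z,\qquad E_t(-d\dot R_z/d\omega)=\dot a_z,\qquad \dot R_z(\tau)=\dot p_z.$$
By the product rule,
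$$-d\dot R_z/d\omega=R_z(t-)^{1+r}\,de_z/d\omega+e_z(t)\,dR_z^{1+r}/d\omega.$$
The coefficient of $\dot\alpha_z$ in the equation for $\dot a_z$ is thus $E_t\{R_z(t-)^{1+r}W\}$, which is bounded away from zero. That equation expresses $\dot\alpha_z(t)$ as a bounded linear function of $\dot a_z(t)$ and $(e_0(t),e_1(t))$. The result is adapted and vanishes outside $\mathcal R$.

After substitution, (C.3) is a backward linear equation with bounded coefficients. It has a bounded solution, obtained by Picard iteration between dates and explicitly at dates.

At time zero, $\alpha_1-\alpha_0=1$, so
$$(e_1-e_0)(0-)=-\{\dot\alpha_1(0)-\dot\alpha_0(0)\}W(0).$$
Both $\dot R_z(0-)=-f^{1+r}e_z(0-)$ integrate to zero. Hence the constant in braces vanishes, and the two $\dot R_z(0-)$ have a common value $\dot f$.

Now perturb $f$, $W(0)$ and $\alpha$ by $\epsilon$ times $\dot f$, $(e_1-e_0)(0)$ and $\dot\alpha$. Define $\theta_\epsilon$ by (A.14), using the adapted ratio
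$$\frac{W(t)}{W(0)}=\exp\Big\{\int_0^t(\alpha_1-\alpha_0)\,ds\Big\}\prod_{b\in\mathcal D\cap(0,t]}\{1+\alpha_0(b)-\alpha_1(b)\}^{-1}.$$
For small $\epsilon$ this is a path in $\Theta_{2M}$ with a bounded derivative $u$. Along it, the derivative of $\phi(R_z)$ solves (C.3) forward in time, with the same values as $e_z$ at $0-$ and $0$. The forward solution is unique, because $1+\alpha_0-\alpha_1>0$ at every later date. The derivative therefore equals $e_z$, and $\dot F_\theta u=(\dot p,\dot a)$. ∎

### Proof of Proposition 4

For a function $\gamma$ of $(Z,T,\bar X_T)$, let $\langle\gamma,v\rangle$ be its integral against the signed densities in $v$, summed over both arms.

By Lemma 1, the functional that maps $\dot F_\theta u$ to $\int y_0\dot f\,d\nu$ is uniformly bounded on $\mathcal V_1$. By the Hahn–Banach theorem, it equals $\langle\gamma_\theta,\cdot\rangle$ for a uniformly bounded $\gamma_\theta$. This function is unique up to a constant in each arm. Centering gives the unique solution of (4.1).

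For $v=\dot F_\theta u\in\mathcal V_2$, (C.2) and Lemma 1 give
$$|\langle\gamma_{\tilde\theta}-\gamma_\theta,v\rangle|=|\langle\gamma_{\tilde\theta},(\dot F_\theta-\dot F_{\tilde\theta})u\rangle|\le K\|\tilde\theta-\theta\|_2\|v\|_2.$$
This bounds $\gamma_{\tilde\theta}-\gamma_\theta$ in $L^2$ up to a constant in each arm. Centering controls these constants, since $|E_\theta(\gamma_{\tilde\theta}\mid Z)|\le K\|F(\theta)-F(\tilde\theta)\|_1$. Hence
$$\|\gamma_{\tilde\theta}-\gamma_\theta\|_2\le K\|\tilde\theta-\theta\|_2.\tag{C.4}$$

Condition on the half used for fitting and on $C$. The bias of $\mu(\hat\theta)+\gamma_{\hat\theta}/\hat\pi$ for $\mu(\theta)$ is
$$\Big[\mu(\hat\theta)-\mu(\theta)+\langle\gamma_{\hat\theta},F(\theta)-F(\hat\theta)\rangle\Big]+\sum_z\Big\{\frac{\pi(z\mid C)}{\hat\pi(z\mid C)}-1\Big\}E_\theta(\gamma_{\hat\theta}\mid Z=z).$$
Since $\mu(\theta)-\mu(\hat\theta)=\langle\gamma_{\hat\theta},\dot F_{\hat\theta}(\theta-\hat\theta)\rangle$, (C.1) bounds the first term by $K\|\hat\theta-\theta\|_2^2$. Average over $C$ and apply Proposition 3 and the Cauchy–Schwarz inequality. The bias is at most $K(\epsilon_n^2+\epsilon_n\delta_n)=o_p(n^{-1/2})$.

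By (C.4), the estimated summand converges in $L^2$ to the true one. Conditionally on the other half, Chebyshev's inequality shows that the centered empirical mean of their difference is $o_p(n^{-1/2})$. The delta method applied to (2.1) now gives (4.2).

By (4.1), the function (4.2) is a gradient of the ETT. The law of $C$, the law of $Z$ given $C$, and the conditional law of $Y$ among the treated can each be perturbed freely. By Lemma 1 with $p=\infty$, every bounded function of $(C,Z,T,\bar X_T)$ with mean zero given $(C,Z)$ is also a score. The tangent space thus consists of all square-integrable functions with mean zero. The gradient is therefore unique, and it is the efficient influence function. ∎
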